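# Generating products of random matrices in constant average time

Claude

*Autonomous unpublished manuscript*

### ABSTRACT.

We give an exact generator for the product of $n$ iid random matrices whose expected time, in the real number model, is bounded uniformly over $n$. The common law lives on $GL_d(\mathbb R)$ or on another Zariski connected real reductive group. It must have a uniform component that is recognized when it is drawn. It must also have compact support, or tails that can be sampled with suitably decaying weights. This covers matrices with iid uniform entries and the transfer matrices of the one-dimensional Anderson model with uniform potential. The Lyapunov exponents are the only characteristics of the law that must be supplied exactly. Examples show that linear time can be necessary when either the exponents or the uniform component are missing.

### INTRODUCTION.

Let $A_1,A_2,\dots$ be iid invertible $d\times d$ matrices with law $\mu$, and put $P_n=A_n\cdots A_1$. Such products describe waves in disordered wires and populations in random environments, and the interesting values of $n$ are large. We want a matrix with exactly the law of $P_n$, at a cost that does not grow with $n$.

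Devroye (1988) did this for sums of uniform random variables, by squeezing the density of the sum between two Gram-Charlier curves; see also Devroye (1986, section XIV.4). Exact shortcuts over many steps are also known for population processes (Berenbrink et al., 2020; Petrack and Doty, 2025). For matrix products there is a rich limit theory (Furstenberg and Kesten, 1960; Benoist and Quint, 2016), and there are finite $n$ formulas for some rotation invariant ensembles (Akemann, Kieburg and Wei, 2013). However, we know of no exact generator of cost $o(n)$, even for $2\times2$ matrices with iid uniform entries. The method for sums does not carry over: we have no usable formula for the density of $P_n$, and the order of the factors matters.

We charge one time unit for an arithmetic operation, a comparison, a floor, an elementary function, a uniform variate, or a call to one of the generators below. Let $G$ be the group of real points of a Zariski connected algebraic subgroup of $GL_d$, closed under transposition. The reader may think of $GL_d(\mathbb R)$. The special linear groups, the symplectic groups and the diagonal group (which gives sums) are also allowed. Put
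$$\ell(A)=\log\max(\|A\|,\|A^{-1}\|).$$
We have access to the law $\mu$ on $G$ in two ways.

**A1.** A generator returns a matrix with law $\mu$, and sometimes *marks* it. The marked part of $\mu$ is $\delta$ times Haar measure on a nonempty open set $B\subseteq G$, where $\delta>0$.

**A2.** A generator returns a matrix $A$ and a weight $W$, with $E(Wf(A))=\int f\,d\mu$ for all bounded $f$, and $0\le W\le Ce^{-\theta\ell(A)}$ for some $C,\theta>0$.

When $\mu$ has compact support, A2 follows from A1 with $W=1$. Let $\lambda$ be the vector of Lyapunov exponents, the exponential growth rates of the singular values of $P_n$.

#### Theorem 1.

*Assume A1 and A2. There is an algorithm which, given $n$ and $\lambda$, returns a matrix with exactly the law of $P_n$, in expected time bounded uniformly over $n$. Its other constants depend on $\mu$ and the generators, but they are finite in number and belong to a countable set that depends only on $G$. For $GL_d(\mathbb R)$ they are rational.*

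#### Corollary.

*Given $\lambda$, $P_n$ can be generated exactly in uniformly bounded expected time in the following cases.*

*(a) $\mu$ has a density $f$ on $\mathbb R^{d\times d}$ that can be evaluated in unit time, is bounded away from zero on some ball, and satisfies $f(A)\le C(1+\|A\|)^{-d^2-\epsilon}$ for some $\epsilon>0$.*

*(b) $A_i=\begin{pmatrix}v_i&-1\\1&0\end{pmatrix}$, where the $v_i$'s are iid and uniform on an interval.*

Theorem 2 in the last section shows that neither $\lambda$ nor A1 can simply be dropped. The bound in Theorem 1 depends on $\mu$ and $d$, and our proof makes it very large.

### THE GENERAL STRATEGY.

We cut the product into independent cycles and write down an explicit function that satisfies the renewal equation of the cycles with an inequality. The slack is summable over time. It allows us to jump straight to time $n$ with a probability that stays away from zero.

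We first recall the structure of $G$ (Knapp, 2002, chapters VI-VIII). In a suitable orthonormal basis, the QR factorization of an element of $G$ reads $Qe^xU$, with all factors in $G$. The *frame* $Q$ lies in $K=G\cap O(d)$, $x$ lies in an $r$-dimensional space $\mathfrak a$ of diagonal matrices, and $U$ lies in a group $N$ of unit upper triangular matrices. Put $H=e^{\mathfrak a}N$. Let $|U|$ be the Euclidean norm of $\log U$, and let $dU$ be Lebesgue measure for $\log U$, which is translation invariant on $N$. Haar measure on $G$ is invariant on both sides and equals
$$e^{\chi(x)}\,dQ\,dx\,dU, \tag{1}$$
with $\chi$ linear.

The map $\log U\mapsto\log(e^{-x}Ue^x)$ is diagonal in a fixed basis. Its eigenvalues are $e^{-\gamma(x)}$, where $\gamma$ runs through the positive roots (for $GL_d$, the forms $x_i-x_j$, $i<j$). Let $\mathfrak a^+$ be the open cone where they are all positive. The centralizer $Z$ of $\mathfrak a$ in $K$ is compact and normalizes $H$, and $N^TZH$ is dense in $G$.

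Since $B$ is open, it generates a Zariski dense semigroup. Also, $E\ell(A_1)<\infty$ by A2. Two known results therefore apply.

**F1.** For every frame $Q$, if $P_nQ=Q_ne^{x_n}U_n$, then $x_n/n\to\lambda$ almost surely. The limit, whose entries are the Lyapunov exponents, lies in $\mathfrak a^+$ (Guivarc'h and Raugi, 1985; Goldsheid and Margulis, 1989).

**F2.** The semigroup generated by $B$ contains a conjugate of an element of $Ze^{\mathfrak a^+}$ (Benoist and Labourie, 1993).

Both are proved for semisimple groups in Benoist and Quint (2016, chapters 6 and 10). For reductive $G$, pass to the adjoint group and use the ordinary strong law on the center.

From here on, $C,c,\theta$ denote positive constants that do not depend on $n$.

#### Lemma 1.

*There are $k\ge1$, $a\in G$ and a ball $D$ about $I$ in $K$ such that the following holds when $\mu$ is replaced by the law of $a^{-1}P_ka$.*

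*(a) A1 holds with a set $B$ that contains $\overline Dg$, for some $g\in e^{\mathfrak a^+}$.*

*(b) Let $Q_0$ be uniform on $D$, and put $\Pi_j=P_jQ_0$. There is a randomized stopping time $\tau\ge1$ such that*
$$\Pi_\tau=Qe^{\lambda\tau+X}V,$$
*where $Q$ is uniform on $D$ and independent of $(\tau,X,V)$. Moreover, $EX=0$, and $\Sigma=E(XX^T)/E\tau$ is positive definite.*

*(c) Call $(\Pi_0,\dots,\Pi_\tau)$ a cycle, and $\zeta=\tau+\sum_{i\le\tau}\ell(A_i)$ its size. In finite expected time we can generate a weighted cycle, in the sense of A2, with $0\le W\le Ce^{-\theta\zeta}$.*

We make this replacement. It multiplies $\lambda$ by $k$, and leaves fewer than $k$ factors to be generated directly. We also choose coordinates on $\mathfrak a$, by a rational change of basis, in which $\|\Sigma-I\|<1/2$. For now $\Sigma$ is treated as known. A later section removes this assumption.

A point $z=(t,x,U)$ of $\mathbb Z\times\mathfrak a\times N$ stands for the matrix $R(z)=e^{\lambda t+x}U$ at time $t$. Left multiplication by $e^{\lambda\tau+X}V$ moves it to
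$$z^+=\left(t+\tau,\ x+X,\ e^{-\lambda t-x}Ve^{\lambda t+x}U\right).$$
For a fixed cycle, this is a bijection that preserves $dz$, the product of counting measure, $dx$ and $dU$. Its inverse is written $z\mapsto z^-$.

Put $y=x/\sqrt t$, and define
$$\phi=t^{-r/2}e^{-y^T\Sigma^{-1}y/2},\qquad h=1+\frac{8r+4-|y|^2}{t^{1/4}},\qquad \psi=\left(1+t^{-1/4}-|U|\right)_+ .$$
For a large integer $t_0$, let
$$\kappa(z)=\phi\,h_+\,\psi\quad(t\ge t_0),\qquad \kappa(z)=0\quad(t<t_0).$$
The function $\phi h$ resembles a truncated Gram-Charlier series. Its correction term is deliberately too large, so that it dominates the unknown true correction.

#### Lemma 2.

*For every $t_0$ there are an integer $J$, a number $\eta>0$, and a procedure of finite expected time with the following properties. It draws $t$ uniformly from $\{t_0,\dots,2t_0-1\}$ and a matrix $M$ distributed as $P_{J+t}$, and it sometimes declares a success. On success, $M=QR(z)g^J$, where $Q$ is uniform on $D$ and independent of $z$, and $z$ has the defective density $\eta\,\kappa(z)1_{t<2t_0}$.*

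Fix $m\ge2t_0$ and a bounded function $f$. For $t\le m$, with $Q$ uniform on $D$, put
$$F(z)=Ef\left(P_{m-t}QR(z)g^J\right),\qquad \Phi(z)=E\left(f(\Pi_{m-t}R(z)g^J);\ \tau>m-t\right).$$
Lemma 1(b) gives
$$F(z)=E\left(F(z^+);\ t+\tau\le m\right)+\Phi(z).$$
Say that a cycle is *small at time $t$* if $t\ge2t_0$ and $\zeta\le t^{1/8}$, and define
$$\rho_1(z)=E\left(\kappa(z^-);\text{ small at }t\right)-\kappa(z)1_{t\ge2t_0},\qquad \rho_2(z)=E\left(\kappa(z^-);\text{ not small at }t\right).$$
Multiply the equation for $F$ by $\kappa$, integrate, and change variables from $z$ to $z^+$. We obtain
$$\int_{t<2t_0}\kappa F=\int_{t\le m}\rho_1F+\int_{t\le m}\rho_2F+\int_{t\le m}\kappa\Phi. \tag{2}$$

If $\rho_1\ge0$, then (2) says that a successful outcome of Lemma 2 may be discarded and replaced by a draw from a mixture of three measures. The third of these finishes the product. The principle is that of Rost's (1971) description of stopping distributions, and it is akin to the walk on spheres (Muller, 1956).

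Let $q_t(x,U)$ be the density under which $y$ is normal with covariance $4I$ and $U$ is independent and uniform on $\{|U|\le3\}$. Note that
$$\phi\le\bar\phi:=2t^{-r/2}e^{-|y|^2/4}.$$

#### Lemma 3.

*Let $t_0$ be large enough, and let $t\ge2t_0$. If $|U|>3$, then $\rho_1(z)=0$. If $|U|\le3$, we can compute from a weighted cycle, in constant time, numbers $\alpha,\beta\ge0$ such that*
$$E\left(\alpha\phi(z)+\beta\phi(z^-)\right)=\rho_1(z),\qquad \alpha\bar\phi(z)+\beta\bar\phi(z^-)\le Ct^{-5/4}q_t(x,U).$$

### THE ALGORITHM.

Let $p_t=t^{-1/4}-(t+1)^{-1/4}$ for $t\ge1$. This law is generated by inversion.

**The generator for $P_n$.**

[SET-UP.] Fix $t_0$, $J$, and an upper bound $C^*$ for the variable $T$ below.

[GENERATOR.]

$P\leftarrow I$

WHILE $n\ge J+2t_0$ DO

> Generate $(t,M)$ by the procedure of Lemma 2.
>
> IF it declares a success THEN $(t,M)\leftarrow\mathrm{Leap}(n-J)$.
>
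> $P\leftarrow MP$, $n\leftarrow n-J-t$.

Multiply $P$ on the left by $n$ independent factors. RETURN $P$.

**The procedure Leap($m$).**

REPEAT

> Generate a weighted cycle, $Q$ uniform on $D$, and $i$ uniform on $\{1,2,3\}$. Set $T\leftarrow0$.
>
> IF $i\le2$ THEN generate $t$ with probabilities $p_t$. ELSE generate $j$ uniformly on $\{0,\dots,\tau-1\}$ and set $t\leftarrow m-j$.
>
> IF $t_0\le t\le m$ THEN generate $(x,U)$ with density $q_t$, set $z\leftarrow(t,x,U)$, and do the following.
>
> > IF $i=1$ and $t\ge2t_0$ THEN $T\leftarrow\dfrac{\alpha\phi(z)+\beta\phi(z^-)}{p_tq_t}$, $Y\leftarrow(t,\,QR(z)g^J)$.
> >
> > IF $i=2$, $t+\tau\le m$, and the cycle is not small at $t+\tau$ THEN $T\leftarrow\dfrac{W\kappa(z)}{p_tq_t}$, $Y\leftarrow(t+\tau,\,QR(z^+)g^J)$.
> >
> > IF $i=3$ THEN $T\leftarrow\dfrac{W\tau\kappa(z)}{q_t}$, $Y\leftarrow(m,\,\Pi_jR(z)g^J)$.
>
> Set Accept $\leftarrow$ True with probability $T/C^*$, and False otherwise.

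UNTIL Accept. RETURN $Y$.

**Proof of Theorem 1 when $\Sigma$ is known.**

We first check that $T$ is bounded uniformly over $m$. For $i=1$ this is Lemma 3, since $p_t\ge ct^{-5/4}$. In the other cases we use $\kappa\le\bar\phi h_+\psi\le Cq_t$. For $i=2$, either $t<2t_0$ or $t<\zeta^8$, so $W/p_t$ is bounded. For $i=3$, $W\tau$ is bounded.

Weighted by $T$, the three cases produce the three measures on the right of (2). Put $\sigma=\int_{t<2t_0}\kappa$. Taking $f=1$ in (2) shows that each iteration of Leap is accepted with probability $\sigma/(3C^*)$, whatever the value of $m$. For general $f$, it shows that the output $(t,M)$ of Leap satisfies
$$Ef(P_{m-t}M)=\sigma^{-1}\int_{t<2t_0}\kappa F.$$
The pair of Lemma 2, conditioned on success, gives the same value. Thus, after each pass through the WHILE loop, $P_{n-J-t}M$ has the law of $P_n$, where the first factor is an independent product. Exactness follows by induction on $n$.

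A pass ends with $t=m$, and so finishes the product, with probability at least $\eta\int\kappa(m,x,U)\,dx\,dU$. This is bounded away from zero, because $\kappa\ge\phi/2$ when $|y|\le1$ and $|U|\le1/2$. The number of passes is therefore dominated by a fixed geometric random variable. Each pass takes bounded expected time. ■

### PROOF OF LEMMA 1.

We first carry marks over to products.

#### Lemma 4.

*For finitely many values of $j$, let $C_j$ be a compact subset of $B^j$. Then the laws of these $P_j$'s satisfy A1, with open sets that contain the $C_j$'s and with a common value of $\delta$.*

**Proof of Lemma 4.**

Write a point of $C_j$ as $b_j\cdots b_1$, with $b_i\in B$. There are a ball $\Omega$ containing the point and a ball $\mathcal V$ about $I$ such that $\mathcal Vb_i\subseteq B$, and such that $\Omega(a_{j-1}\cdots a_1)^{-1}\subseteq B$ whenever $a_i\in\mathcal Vb_i$. Finitely many such $\Omega$'s cover each $C_j$, and the smallest $\mathcal V$ serves for all. By openness, the radii can be rational, and the centers and $b_1,\dots,b_{j-1}$ can be taken from a fixed countable dense set.

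Generate $A_1,\dots,A_j$, and find the first $\Omega$ that contains $P_j$, if any. Mark $P_j$ if all factors are marked and $A_i\in\mathcal Vb_i$ for $i<j$, where the $b_i$'s belong to that $\Omega$. Integrating over $A_j$ first, we see that the marked part is $\delta(\delta\,\mathrm{Haar}(\mathcal V))^{j-1}$ times Haar measure on the union of the $\Omega$'s.

To equalize these constants over $j$, we also require the appropriate number of dummy matrices to be marked and to fall in a fixed translate of $\mathcal V$ inside $B$. ■

We also need the linear Bernoulli factory of Huber (2016). Given $b>1$, $\epsilon>0$, and a coin of unknown bias $p$ with $bp\le1-\epsilon$, it produces a coin of bias $bp$ in expected time $O(b/\epsilon)$. The cycles below come from the splitting method of Athreya and Ney (1978) and Nummelin (1978). Lee, Doucet and Łatuszyński (2014) have combined splitting with such factories to sample stationary laws.

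**Proof of Lemma 1.**

*A first reduction.* By F2, some $B^j$ contains a conjugate of $we^x$, with $w\in Z$ and $x\in\mathfrak a^+$. Elements of finite order are dense in the compact Lie group $Z$, and $B^j$ is open, so we may assume that $w$ has finite order. Taking a power, we find $ag_0a^{-1}$ in some $B^{k_0}$, with $g_0\in e^{\mathfrak a^+}$. By openness, $a$ and $g_0$ can be taken from fixed countable dense sets.

Replace $\mu$ by the law of $a^{-1}P_{k_0}a$. By Lemma 4, A1 now holds with $g_0\in B$. A2 is preserved by multiplying weights, since $\ell$ is subadditive. Choose small balls $D\ni I$ in $K$ and $O\ni g_0$ in $H$ with $\overline D\,\overline O\,\overline D^{-1}\subseteq B$.

*Regeneration.* A factor $A$ moves a frame $Q$ to the frame of $AQ$. Suppose that $Q\in D$, and consider the event that $A$ is marked and $AQ\in DO$. It has a probability $\delta_0>0$ that does not depend on $Q$. Given this event, $AQ$ is Haar distributed on $DO$. By (1), the new frame is then uniform on $D$, and is independent of the past and of the triangular part of $AQ$.

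Next we show that $D$ is reached often. Let $\mathcal C$ be a minimal nonempty closed set of frames that is invariant under the support of $\mu$. For $Q\in\mathcal C$, the open set $BQ$ contains a point of some $U^TwH$, with $U\in N$ and $w\in Z$. Since $g_0^jU^Tg_0^{-j}\to I$, repeated application of $g_0$ shows that $w\in\mathcal C$. Right multiplication by $Z$ commutes with the action on frames. We may thus replace $\mathcal C$ by $\mathcal Cw^{-1}$ and assume that $I\in\mathcal C$. Then $D\subseteq\mathcal C$, because $Dg_0\subseteq B$.

By minimality, each frame in $\mathcal C$ reaches $D$ with positive probability. The probability of being in the open set $D$ after $j$ steps is lower semicontinuous in the starting frame, and $\mathcal C$ is compact. Furthermore, a frame in $D$ stays in $D$ with probability at least $\delta_0$. Hence there is an $L$ such that the chance of being in $D$ after exactly $L-1$ steps is bounded away from zero on $\mathcal C$. This remains true if we also require that $\ell(P_{L-1})\le s_0$, for a large $s_0$.

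Group the factors into blocks of $L$. Say that a block *regenerates* if its first $L-1$ factors behave as just described and the event of probability $\delta_0$ occurs at the last one. From now on a block counts as one factor, so that $k=k_0L$. From every frame in $\mathcal C$, a factor regenerates with probability at least $2\epsilon$, for some rational $\epsilon>0$. Regenerating factors have bounded $\ell$.

Let $\tau$ be the time of the first regeneration. This gives the independence claimed in (b). Part (a) follows from Lemma 4, with $g=g_0^L$.

*The weighted cycle.* Let $s$ be large, and larger than $\ell$ on regenerating factors. Draw $Q_0$ uniformly on $D$, by rejection in a chart. At each step, given the current frame $Q$, make one of three moves.

1. With probability $\epsilon/4$, draw an ordinary factor and stop. Its weight is $4/\epsilon$ if it regenerates, and $0$ otherwise.
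2. With probability $\epsilon/4$, draw $(A,W')$ by A2. Its weight is $(4W'/\epsilon)1_{\ell(A)>s}$.
3. Otherwise, let $\pi(Q)\le1-2\epsilon$ be the probability that a factor has $\ell\le s$ and does not regenerate. Flip a coin of bias $\pi(Q)/(1-\epsilon)$, using Huber's factory. On heads, draw factors until one of this kind appears, and give it weight $(1-\epsilon)/(1-\epsilon/2)$. On tails, the weight is $0$.

Let $W$ be the product of the weights. As soon as it vanishes, return $W=0$ with any fixed cycle.

The three weighted moves add up to the true law of one step, so the weighted cycle has the right law. For large $s$ and small $\theta$, each weight in moves 2 and 3 is at most $e^{-\theta(1+\ell(A))}$. Hence $W\le Ce^{-\theta\zeta}$. The expected number of moves is at most $4/\epsilon$. The search in move 3 takes $1/\pi(Q)$ draws on average but is entered with probability at most $2\pi(Q)$. This proves (c), and shows that $Ee^{\theta\zeta}<\infty$ for a true cycle.

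Finally, the diagonal entries of a triangular matrix $R$ lie between $1/\|R^{-1}\|$ and $\|R\|$ in absolute value. Therefore
$$|X|\le C\zeta,\qquad |V|\le Ce^{C\zeta}. \tag{3}$$
The pairs $(\tau,X)$ of successive cycles are iid, so F1 and the strong law give $EX=0$. The triangular part of the regeneration step has a density on $O$ and is independent of the rest. Thus $X$ has a density, and $\Sigma$ is positive definite. ■

### PROOF OF LEMMA 2.

For $e^xU\in H$ and $j\ge2$, we have
$$Qe^xUg^j=\left(Qe^{x/j}g\right)\left(e^{x/j}g\right)^{j-2}\left(e^{x/j}g\cdot g^{-j}Ug^j\right).$$
As $j\to\infty$, $e^{x/j}$ and $g^{-j}Ug^j$ tend to $I$, uniformly on compact sets. Since $B$ is open and contains $\overline Dg$, every compact $C'\subseteq H$ satisfies $\overline DC'g^j\subseteq B^j$ for all large $j$.

Let $C'$ contain $R(z)g^{-t}$ for all $z$ in the support of $\kappa$ with $t<2t_0$. For large $J$, the matrices $QR(z)g^J$ with $Q\in\overline D$ and such $z$ then form, for each $t$, a compact subset of $B^{J+t}$. Draw $t$, and generate $M$ with the marks that Lemma 4 provides for these sets.

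Compute the factorization $Mg^{-J}=QR(z)$. If $M$ is marked and $Q\in D$, declare a success with probability
$$c\,\kappa(z)e^{-\chi(\lambda t+x)}.$$
Here $c$ is so small that this is at most one even with $\bar\phi$ in place of $\phi$. The claim follows from (1). ■

### PROOF OF LEMMA 3.

Put $u=\phi h$. The function $\phi$ solves the heat equation with covariance $\Sigma$, and $\Sigma\nabla\phi=-x\phi/t$. It follows that
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2u)-\partial_tu=\phi\left(\tfrac12\operatorname{tr}(\Sigma\nabla^2h)-\frac xt\cdot\nabla h-\partial_th\right)=\phi\,\omega,$$
where
$$\omega=t^{-5/4}\left(2r+1-\operatorname{tr}\Sigma+\tfrac34|y|^2\right).$$
Define the Taylor polynomial
$$\mathcal T=u-\tau\,\partial_tu-X\cdot\nabla u+\tfrac12X^T(\nabla^2u)X.$$
By Lemma 1(b), a true cycle satisfies
$$E\mathcal T=u+\phi\,\omega\,E\tau. \tag{4}$$

A superscript minus denotes a value at $z^-$. Let $\iota$ be the indicator that the cycle is small at $t$, in which case $t-\tau\ge t_0$. Let $\iota_0$ be the indicator that $h>0$ and $\psi>0$ at $z$. We take
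$$\alpha=\iota_0\psi\left[\left(1+W(\tau-1)\right)\omega+W\,\frac{\iota u^--\mathcal T}{\phi}\right],\qquad \beta=W\iota\left((h^-)_+\psi^--\iota_0h^-\psi\right).$$
The mean of $1+W(\tau-1)$ is the true $E\tau$. So, by (4), the mean of $\alpha\phi$ is $\iota_0\psi\,(E(\iota u^-)-u)$. The mean of $\beta\phi^-$ is $E(\iota\kappa(z^-))-\iota_0\psi E(\iota u^-)$. Their sum is $\rho_1(z)$, as required.

It remains to prove the bounds. The constants below do not depend on $t_0$.

*Bounds on $\alpha$.* For later use, we allow $\Sigma$ to be replaced in $\phi$, $u$ and $\omega$ by any member of
$$\mathcal S=\{S\text{ complex symmetric}:\|S-I\|<1/2\}.$$
The quantities $h,\psi,\iota,\iota_0,\beta$ do not involve $S$, and $\alpha$ is holomorphic in $S$.

Assume that $\iota_0=1$. Then $|y|\le2t^{1/8}$, and $\nu=(1+|y|)/\sqrt t\le1$. For a small cycle, (3) shows that $y$ changes by $O(t^{-3/8})$ along the segment from $(t,x)$ to $(t-\tau,x-X)$. Thus $\phi$ changes by a factor $1+o(1)$. On this segment,
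$$|\partial_t^i\nabla^ju|\le C\nu^{2i+j}|\phi(t,x)|\qquad(i+j\le3).$$
Taylor's formula gives $|u^--\mathcal T|\le C\zeta^3\nu^3|\phi|$.

For a cycle that is not small, we have $\zeta^{12}>t^{3/2}\ge\nu^{-3}$. Hence $|\mathcal T|\le C\zeta^2|\phi|\le C\zeta^{14}\nu^3|\phi|$.

Since $W\zeta^{14}$ is bounded, we have in both cases, for large $t_0$,
$$W\left|\frac{\iota u^--\mathcal T}{\phi}\right|\le C\nu^3\le Ct^{-11/8}(1+|y|^2)\le\tfrac12t^{-5/4}\left(1+\tfrac34|y|^2\right).$$
Put
$$\alpha_0=\iota_0\psi\left(1+W(\tau-1)\right)t^{-5/4}\left(1+\tfrac34|y|^2\right).$$
Using $|\operatorname{tr}S-r|\le r/2$, we conclude that
$$\alpha\ge\alpha_0/2\quad\text{for real }S\in\mathcal S,\qquad |\alpha|\le2(r+1)\alpha_0\quad\text{for all }S\in\mathcal S. \tag{5}$$
Moreover, $\alpha_0\bar\phi\le Ct^{-5/4}q_t$, because $q_t$ is proportional to $t^{-r/2}e^{-|y|^2/8}$ on $\{|U|\le3\}$.

*The triangular coordinate.* Let the cycle be small, and suppose that $|y|\le2t^{1/8}$ or $|y^-|\le2t^{1/8}$. Then $U=e^{-w}Ve^wU^-$, where
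$$w=\lambda(t-\tau)+x-X=\lambda t+O(t^{5/8}).$$
Since $\lambda\in\mathfrak a^+$, (3) gives $|e^{-w}Ve^w|\le e^{-ct}$. So, if one of $|U|$ and $|U^-|$ is at most $3$, they differ by less than $t^{-5/4}/4$.

In particular, $\kappa(z^-)>0$ forces $|U|\le3$. This proves the first claim of the lemma. Also, $(t-\tau)^{-1/4}-t^{-1/4}$ lies between $t^{-5/4}/4$ and $3\tau t^{-5/4}/4$. Thus, for $|U|\le3$,
$$0\le\psi^--\psi\le\tau t^{-5/4}. \tag{6}$$

*Bounds on $\beta$.* We may assume that the cycle is small. If $\iota_0=0$, then $\beta\ge0$ by definition. If $\iota_0=1$, this follows from (6). In both cases $\beta\le C$. Since $|y^-|\ge|y|-1$, we have
$$\bar\phi(z^-)\le Ct^{-r/2}e^{-|y|^2/5}\le Cq_t\,e^{-3|y|^2/40}.$$
If $|y|^2\ge t^{1/4}/4$, the last exponential is at most $Ct^{-5/4}$. Otherwise $h$ and $h^-$ are positive, so that $\beta=Wh^-(\psi^--\psi)\le Ct^{-5/4}$ by (6). Either way, $\beta\bar\phi(z^-)\le Ct^{-5/4}q_t$. ■

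### AN IMPROVEMENT: REMOVING THE COVARIANCE.

The matrix $\Sigma$ enters the algorithm only through acceptance probabilities. Each of these may be replaced by an unbiased estimate with values in $[0,1]$. We obtain such estimates from a randomly chosen term of a power series, in the spirit of the factories for analytic functions of Nacu and Peres (2005).

#### Lemma 5.

*Let $0<\epsilon<1$, and choose coordinates on $\mathfrak a$ in which $\Sigma$ is close enough to $I$. Let $b$ be holomorphic on $\mathcal S$, real at real points, bounded by $b_0$, and computable in constant time. Without knowing $\Sigma$, we can generate in bounded expected time a random variable $\hat b$ with*
$$E\hat b=b(\Sigma),\qquad|\hat b-b(I)|\le\epsilon b_0.$$

**Proof of Lemma 5.**

Let $C$ bound $W(\tau-1)$. Repeat the following until an answer is given: with probability $1/(1+C)$ answer $1$; otherwise draw a weighted cycle, and answer $0$ with probability $W(\tau-1)/C$. The answer has mean $1/E\tau$. Multiplying it by an independent copy of $WXX^T$ and subtracting $I$, we get a bounded matrix with mean $\Sigma-I$.

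Next we shrink the range. Suppose that an entry is bounded by $C_1\ge1$ and has mean $s$, where $|s|\le\epsilon_1/2$ and $\epsilon_1<1$. It yields a coin of bias $(C_1-s)/(2C_1)$. Huber's factory turns this into a coin of bias $(C_1-s)/(C_1+\epsilon_1)$. Taking the complement and applying the factory again, we get bias $(\epsilon_1+s)/(2\epsilon_1)\le3/4$. This gives a variable with values $\pm\epsilon_1$ and mean $s$. For small $\epsilon_1$, we can thus generate iid symmetric matrices $\Delta_j$ with mean $\Sigma-I$ and $\|\Delta_j\|\le\epsilon/24$.

Draw $k\ge1$ with probability $2^{-k}$, and draw $\xi_1,\dots,\xi_k$ uniformly on the unit circle. With $s_k=6/(k\epsilon)$, put
$$\hat b=b(I)+\frac{2^k}{k!\,s_k^k}\operatorname{Re}\left[\bar\xi_1\cdots\bar\xi_k\;b\Big(I+s_k\sum_{j=1}^k\xi_j\Delta_j\Big)\right].$$
The argument of $b$ is within $1/4$ of $I$. Averaging the bracket over the $\xi_j$'s gives $s_k^k$ times the $k$-th derivative of $b$ at $I$ in the directions $\Delta_1,\dots,\Delta_k$. Averaging over the $\Delta_j$'s and $k$ gives the Taylor series of $b(\Sigma)$. Finally, $2^k/(k!\,s_k^k)\le(e\epsilon/3)^k\le\epsilon$. ■

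**End of the proof of Theorem 1.**

Take $\epsilon=1/(8r+8)$. Fix the coordinates on $\mathfrak a$, then $t_0$, then $J$.

By (5), Lemma 5 gives an unbiased estimate of $\alpha$ with $0\le\hat\alpha\le3(r+1)\alpha_0$.

To estimate $\phi$, put $j=\lfloor|y|^2\rfloor+1$ and write
$$\phi=t^{-r/2}e^{-|y|^2/2}\,b(\Sigma)^j,\qquad b(S)=\exp\left(-\frac{y^T(S^{-1}-I)y}{2j}\right).$$
Here $b(I)=1$, and $|b|\le2$ on $\mathcal S$. Each estimate of $b(\Sigma)$ therefore lies in $[3/4,5/4]$. The product of $j$ independent estimates gives an unbiased $\hat\phi$ with $0\le\hat\phi\le\bar\phi$.

Use independent estimates for $\alpha$ and for each occurrence of $\phi$, including those inside $\kappa$. All our upper bounds were proved with $\alpha_0$ and $\bar\phi$, so they still hold, and we can fix $C^*$. The acceptance probabilities keep their means, so the output is still exact.

The extra expected work in an iteration of Leap is $O(1+|y|^2)$, which has bounded mean under $q_t$. In Lemma 2, $\phi$ is needed only on a fixed compact set. The remaining constants are integers, rational bounds and radii, and points of fixed countable dense sets. ■

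### PROOF OF THE COROLLARY.

(a) Let $A'$ have density $f_0$ proportional to $|\det A'|^{-1/2}e^{-\|A'\|_F^2/2}$. It is generated as $QR$, where $Q$ is Haar orthogonal and $R$ has independent entries. These are standard normal above the diagonal, and $R_{ii}^2$ is chi-square with $d-i+1/2$ degrees of freedom.

Draw $j\ge0$ with probability $\pi_j$ proportional to $2^{-j\epsilon/2}$, and set $A=2^jA'$. If $j$ is the least nonnegative integer with $\|A\|_F\le2^j$, put
$$W=\frac{2^{jd^2}f(A)}{\pi_jf_0(A')}.$$
Otherwise put $W=0$. The weighted law is $\mu$, and $W\le C2^{-j\epsilon/2}|\det A'|^{1/2}$. When $W>0$, we have $\|A\|\le2^j$ and $|\det A'|\le\min(1,1/\|A^{-1}\|)$. This gives A2.

Rejection based on $W$ yields unweighted samples. Mark these with probability $\delta1_B(A)|\det A|^{-d}/f(A)$, where $B$ is a small ball on which $f$ and $|\det|$ are bounded away from zero. This gives A1.

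(b) Apply Theorem 1 on $SL_2(\mathbb R)$ to $P_3$, whose law has compact support. The entries of $P_3$ in positions $(1,2)$, $(2,1)$ and $(2,2)$ are $1-v_2v_3$, $v_1v_2-1$ and $-v_2$. For $v_2\ne0$, the $v_i$'s are thus coordinates on the group, in which Haar measure is $|v_2|\,dv_1dv_2dv_3$. Marking with probability $c|v_2|$ gives A1. ■

### LIMITS ON OTHER POSSIBLE METHODS.

For a given $G$, the algorithms of Theorem 1 form a countable list. No countable list does as well without $\lambda$ or without A1.

Let $\xi$ be a Bernoulli $(p)$ bit, $0<p<1$, drawn afresh at each call. Consider two families of laws $\mu_p$.

(a) $A=2^\xi A'$, where $A'$ has a fixed law on $GL_d(\mathbb R)$ that satisfies A1 and A2. We use the generators of $A'$, and erase the mark when $\xi=1$. Then A1 and A2 hold, but $\lambda$ is withheld.

(b) $\xi$ selects one of two rotations of $\mathbb R^3$ that generate a free group. Then A2 holds and $\lambda=0$, but A1 fails.

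#### Theorem 2.

*Fix a countable list of algorithms and one of these families. For all but countably many $p$, every algorithm on the list that generates $P_n$ exactly for all $n$ makes at least $c(p)\,n$ calls on average, where $c(p)>0$.*

**Proof of Theorem 2.**

We use the sequential Cramér-Rao argument (Wolfowitz, 1947). The set of $p$ for which a given algorithm is exact has only countably many isolated points. Let $p$ be any other point of that set, fix $n$, and let $p'\to p$ within the set.

Suppose that the expected number $\bar N$ of calls under $p$ is finite. By Wald's identity and data processing, the Kullback-Leibler divergence between the outputs under $p$ and $p'$ is at most $\bar N\,\mathrm{kl}(p,p')$, where
$$\mathrm{kl}(p,p')\sim\frac{(p-p')^2}{2p(1-p)}.$$

In (b), the output determines all $n$ bits, so $\bar N\ge n$.

In (a), the statistic $T=d^{-1}\log_2|\det P_n|$ has mean $np$ plus a term free of $p$. It has variance $nv(p)$, where $v(p)>0$ does not depend on $n$, and it has exponential moments near zero. The divergence is at least $sE_pT-\log E_{p'}e^{sT}$ for every $s$. For $s=(p-p')/v(p)$, this is asymptotic to $n(p-p')^2/(2v(p))$. Hence $\bar N\ge np(1-p)/v(p)$. ■

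Our results do not cover non-reductive groups. On the affine group with zero drift, for example, the contraction behind (6) is absent, and we do not know whether constant average time is possible.
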